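# Budget Complexity of Decentralized Gradient Descent: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Michelusi recently bounded the budget that multi-stage decentralized gradient descent (DGD) needs to reach a given accuracy under gradient and communication noise. That derivation imports a fixed-point analysis of DGD, solves a nested stepsize optimization, and then treats six regimes and six parameter settings in turn. We give a short proof whose only external input is a textbook inequality for strongly convex functions. Working with the ratio of the two stepsizes, we bound the bias by completing a square and read off the optimal stage length as a maximum of monomials. One summation inequality then yields the multi-stage budget theorem, its convergence rates, and a single formula covering all settings, with the original constants. The proof also corrects two slips and lowers the leading budget term by a factor equal to the condition number.

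## I. Introduction

Learning and estimation over a network often reduce to

$$x^\star=\arg\min_{x\in\mathbb R^d}\frac1N\sum_{i=1}^N f_i(x),\tag{P}$$

where agent $i$ can evaluate only $f_i$. In DGD, each agent mixes its iterate with those of its neighbors and takes a local gradient step. Both operations are noisy, and both have a cost.

Michelusi [1] studied the total cost of reaching accuracy $\varepsilon$ with a schedule that divides an error bound by $\Phi>1$ at each stage. The main result has two parts. The multi-stage budget theorem [1, Th. 1] converts stage lengths into a cumulative budget and a convergence rate. Its application to DGD [1, Sec. IV] gives explicit budgets in terms of heterogeneity, connectivity and the two noise levels. We prove both parts, as Theorems 1 and 2.

Much of the work in [1] goes into finding which bottlenecks occur, in what order, and where each ends. An upper bound needs none of this. Each stage can be charged to the monomial that determines its length, and the fact that this monomial exceeds the others already limits its total charge.

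### A. Related Work

The closest work is [1], from which we take the model, the schedule and the statements. We know of no other proof of its bounds. The later paper [2] considers budgets for a different, multi-consensus algorithm.

The single-stage estimates of [1] rest on Larsson and Michelusi [3]. They separate contraction toward a fixed point from the bias of that point, and control both through a mean Hessian theorem. We keep this separation but prove both estimates directly.

Viewing DGD as gradient descent on a penalized objective is standard [4], also under communication noise [5], [6]. Our bias argument is a form of the classical Lagrange-multiplier comparison for quadratic penalties [7]. Refined bounds on the DGD fixed point appear in [8], and we claim no priority for the dependence on the condition number in Lemma 1. Summing stage costs geometrically is the usual accounting for multi-stage methods [9], [10], and is also used in [1].

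### B. Contributions

- One estimate covers both operating modes, and completing a square replaces the imported bias bound. Mean Hessians and the fixed-point theorem are not needed.
- A change of variables removes the nested stepsize optimization.
- The budget and the convergence rate of [1, Th. 1] follow from the same inequality, evaluated at two points.
- A charging argument replaces the regime feasibility conditions and the separate derivations for each setting.

Two assertions in [1] are false as printed. Its Theorem 1 omits a factor $\Phi$ in the exponential rate. Its Lemma 4 excludes a regime that can occur with at most four agents. We prove corrected statements, give counterexamples, and show that the numerical guarantees of [1] nevertheless hold.

Sec. II fixes the model, Sec. III treats one stage, and Sec. IV states the two theorems. Sec. V evaluates the constants and Sec. VI concludes. The proof occupies Appendices A–E, and Appendix F concerns only the two corrections.

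### C. Notation

Norms are Euclidean, $\otimes$ is the Kronecker product, and $\mathbb 1\{\cdot\}$ is an indicator. We write $\log_\Phi^+x=\max\{0,\log_\Phi x\}$ and $c_n=\Phi^n/(\Phi^n-1)$ for $n>0$.

## II. System Model and Multi-Stage Formulation

Stack the iterates of the $N\ge2$ agents in $\mathbf x_t$. Let $f(\mathbf x)=\sum_if_i(x_i)$ and $\mathbf M=(\mathbf I_N-\mathbf W)\otimes\mathbf I_d$, where $\mathbf W$ is the mixing matrix. With learning stepsize $\eta_t>0$ and consensus stepsize $\gamma_t\in[0,1]$, the update is

$$\mathbf x_{t+1}=\mathbf x_t-\gamma_t(\mathbf M\mathbf x_t-\boldsymbol\epsilon_{\mathrm c,t})-\eta_t(\nabla f(\mathbf x_t)+\boldsymbol\epsilon_{\mathrm g,t}).\tag{1}$$

A *Local-SGD* iteration has $\gamma_t=0$ and costs $b_{\mathrm g}$. A *Full-DGD* iteration has $\gamma_t>0$ and costs $b_{\mathrm{dgd}}\ge b_{\mathrm g}$. The error is $E_t=(\mathbb E\|\mathbf x_t-\mathbf x^\star\|^2)^{1/2}$, where $\mathbf x^\star=\mathbf 1\otimes x^\star$.

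Given $\bar E_0\ge E_0$, define the *levels* $\bar E_s=\bar E_0\Phi^{-s}$. Stage $s$ uses constant stepsizes from time $k_s$ to time $k_{s+1}=k_s+\delta_s$, with $k_0=0$. It must turn the guarantee $E_{k_s}\le\bar E_s$ into $E_{k_{s+1}}\le\bar E_{s+1}$.

### A. Assumptions

**Assumption 1.** Every $f_i$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu\le L$.

**Assumption 2.** $\mathbf W$ is nonnegative, symmetric and doubly stochastic, and its graph is connected. Its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N\ge-1$.

**Assumption 3.** Given the past, $\boldsymbol\epsilon_{\mathrm g,t}$ and $\boldsymbol\epsilon_{\mathrm c,t}$ have zero mean and second moments at most $\sigma_{\mathrm g}^2$ and $\sigma_{\mathrm c}^2$. They may be correlated.

### B. Definitions

Let $\kappa=L/\mu$, and let $E^{\mathrm{loc}}$ be the distance from $\mathbf x^\star$ to the minimizer of $f$. As the ratios below require, we take $\sigma_{\mathrm g},\sigma_{\mathrm c},E^{\mathrm{loc}}>0$. The two ratios introduced in [1] are

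$$\mathrm{DNR}=\Big(\frac{2\kappa}{L+\mu}\frac{\|\nabla f(\mathbf x^\star)\|}{1-\lambda_2}\Big)^2,\qquad G=\mathrm{GCR}=\frac{4\sigma_{\mathrm g}^2}{(L+\mu)^2\sigma_{\mathrm c}^2}.$$

Fix any $D\ge\mathrm{DNR}/\kappa$. The choice $D=\mathrm{DNR}$ gives the schedule and bounds of [1]. Finally, set

$$e_{\mathrm{loc}}=(3\Phi+1)E^{\mathrm{loc}},\quad e_{\mathrm g}=\frac{3\Phi\sigma_{\mathrm g}}{\sqrt{\mu L}},\quad a=(4\Phi+1)\sqrt D,\quad R=\frac{\mu La^2}{8\Phi^2\sigma_{\mathrm g}^2}.$$

## III. Single-Stage Analysis

Put $\rho=\gamma/\eta$ and $f_\rho(\mathbf x)=f(\mathbf x)+\frac\rho2\mathbf x^\top\mathbf M\mathbf x$. Within a stage, (1) becomes

$$\mathbf x_{t+1}=\mathbf x_t-\eta\big(\nabla f_\rho(\mathbf x_t)+\boldsymbol\epsilon_{\mathrm g,t}-\rho\boldsymbol\epsilon_{\mathrm c,t}\big).\tag{2}$$

Local SGD is the case $\rho=0$. Let $\hat{\mathbf x}_\rho$ minimize $f_\rho$, and let $\beta_\rho=\|\hat{\mathbf x}_\rho-\mathbf x^\star\|$. In particular, $\beta_0=E^{\mathrm{loc}}$.

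### A. Error within a stage

**Lemma 1.** For $\rho>0$,

$$\beta_\rho\le\frac{\sqrt\kappa\,\|\nabla f(\mathbf x^\star)\|}{\rho(1-\lambda_2)}\le\frac{L+\mu}{2\rho}\sqrt D.$$

*Proof.* See Appendix A.

**Lemma 2.** Suppose that from time $k$ to time $k+j$ the stepsizes are constant and satisfy $\eta(L+\mu)+\gamma(1-\lambda_N)\le2$. Let $q=1-\eta\mu$ and $v=\sqrt{\eta(\kappa+1)/(2L)}\,(\sigma_{\mathrm g}+\rho\sigma_{\mathrm c})$. Then

$$E_{k+j}\le\beta_\rho+\sqrt{q^{2j}(E_k+\beta_\rho)^2+(1-q^{2j})v^2}.\tag{3}$$

*Proof.* See Appendix B.

### B. Minimum stage cost

For Local SGD, let $m=3$ and $\bar\beta=E^{\mathrm{loc}}$, and require $\eta\le2/(L+\mu)$. For Full DGD, let $m=4$ and $\bar\beta=(L+\mu)\sqrt D/(2\rho)$, and require $\eta\le1/(L+\mu)$ and $\gamma\le1/2$. The remaining design constraints of [1] are

$$q^\delta\le\frac1{m\Phi},\qquad\sqrt{\frac{\eta(\kappa+1)}{2L}}\max\{\sigma_{\mathrm g},\rho\sigma_{\mathrm c}\}\le\frac{\bar E_s}{m\Phi},\qquad\bar\beta\le\frac{\bar E_s}{m\Phi+1}.\tag{4}$$

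Lemma 2 then applies, with $\beta_\rho\le\bar\beta$ and $v\le(m-2)\bar E_s/(m\Phi)$. If $E_{k_s}\le\bar E_s$, it gives

$$E_{k_s+\delta}\le q^\delta\bar E_s+(1+q^\delta)\bar\beta+v\le\bar E_s/\Phi,$$

so the stage meets its target. The square root in (3) never exceeds $\bar E_s+\bar\beta$. Hence, throughout the stage,

$$E_t\le\alpha\bar E_s,\qquad\alpha=1+\frac2{m\Phi+1}.\tag{5}$$

The shortest stage allowed by (4) uses the largest feasible $\eta$, which we call $\eta_s$.

**Lemma 3.** Local SGD is feasible exactly when $\bar E_s\ge e_{\mathrm{loc}}$, and it then costs no more than Full DGD. With $y=a/\bar E_s$,

$$\frac1{\eta_s\mu}=\begin{cases}\dfrac{\kappa+1}2\max\Big\{1,\ \dfrac{e_{\mathrm g}^2}{\bar E_s^2}\Big\}&\text{(Local SGD)},\\[3mm](\kappa+1)\max\Big\{1,\ y,\ \dfrac{y^2}R,\ \dfrac{y^4}{RG}\Big\}&\text{(Full DGD)}.\end{cases}\tag{6}$$

*Proof.* See Appendix C.

The schedule runs Local SGD while $\bar E_s>e_{\mathrm{loc}}$ and Full DGD afterwards. It stops once $\bar E_s\le\varepsilon$. Each stage uses $\eta_s$, any compatible $\gamma$, and the least $\delta_s\ge1$ allowed by (4). Since $q\le e^{-\eta\mu}$,

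$$\delta_s\le\Big\lceil\frac{\ln(m\Phi)}{\eta_s\mu}\Big\rceil.\tag{7}$$

## IV. Multi-Stage Budget Complexity

### A. From stage lengths to budgets and rates

The following is [1, Th. 1]. It applies to any sequence of stages that meet their targets.

**Theorem 1.** Let $0<\varepsilon_{\mathrm{th}}<\bar E_s$ and $S=\lceil\log_\Phi(\bar E_s/\varepsilon_{\mathrm{th}})\rceil$. Then $E_{k_{s+S}}\le\bar E_{s+S}\le\varepsilon_{\mathrm{th}}$. Suppose that $\delta_r\le\lceil\nu\bar E_r^{-n}\rceil$ for $s\le r<s+S$, where $\nu>0$ and $n\ge0$. Define

$$C(x)=\begin{cases}\nu c_nx^{-n},&n>0,\\ \nu\log_\Phi^+(\Phi\bar E_s/x),&n=0.\end{cases}$$

(i) At cost $b$ per iteration, these stages cost at most $b\,[S+C(\varepsilon_{\mathrm{th}})]$.

(ii) Suppose also that $\bar E_s^{\,n}\le2\nu$, and that for some $\alpha\ge0$ we have $E_t\le\alpha\bar E_r$ throughout each of these stages $r$. Then, for $k_s\le t<k_{s+S}$ and $\tau=t-k_s+1$,

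$$E_t\le\begin{cases}\alpha\,(2\nu c_n/\tau)^{1/n},&n>0,\\ \Phi\,\alpha\bar E_s\,e^{-\tau\ln\Phi/(2\nu)},&n=0.\end{cases}\tag{8}$$

*Proof.* See Appendix D.

**Remark 1.** The leading $\Phi$ for $n=0$ is missing in [1], and it cannot be dropped. Take $E_t=\bar E_0\Phi^{-t}$, as for noiseless gradient descent on a quadratic. With $s=0$, $\delta_r=1$, $\nu=1/2$ and $\alpha=1$, every hypothesis holds and (8) is an equality.

### B. Budget of the two phases

By (6) and (7), $\delta_s$ is at most the ceiling of a maximum of monomials $\nu_n\bar E_s^{-n}$. Call the smallest exponent $n$ attaining this maximum the *label* of the stage. Labels $0,1,2,4$ correspond to the initialization, DNR, gradient-noise and communication-noise bottlenecks of [1].

**Theorem 2.** For all $\Phi>1$, $\bar E_0\ge E_0$ and $\varepsilon>0$, the schedule ends with error at most $\varepsilon$. Its two phases have $S_{\mathrm g}\le\log_\Phi^+(\Phi\bar E_0/e_{\mathrm{loc}})$ and $S_{\mathrm{dgd}}\le\log_\Phi^+(\Phi e_{\mathrm{loc}}/\varepsilon)$ stages, and their budgets satisfy

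$$\frac{B_{\mathrm g}}{b_{\mathrm g}}\le S_{\mathrm g}+\frac{\kappa+1}2\ln(3\Phi)\Big[\log_\Phi^+\frac{\Phi\bar E_0}{\max\{e_{\mathrm g},e_{\mathrm{loc}}\}}+\mathbb 1\{e_{\mathrm g}>e_{\mathrm{loc}}\}\,c_2\frac{e_{\mathrm g}^2}{e_{\mathrm{loc}}^2}\Big],\tag{9}$$

$$\frac{B_{\mathrm{dgd}}}{b_{\mathrm{dgd}}}\le S_{\mathrm{dgd}}+(\kappa+1)\ln(4\Phi)\Big[S_0+\chi_1c_1\min\{R,\sqrt[3]{RG}\}+\chi_2c_2\frac GR+\frac{c_4a^4}{RG\,\varepsilon^4}\Big].\tag{10}$$

Here $\chi_1=\mathbb 1\{\min(R,RG)>1\}$ and $\chi_2=\mathbb 1\{\max(R,R^2)<G\}$. The term $S_0\le\log_\Phi^+(\Phi e_{\mathrm{loc}}/a)$ counts the Full-DGD stages with label $0$. For $D=\mathrm{DNR}$, it vanishes whenever $\lambda_2\ge-1/4$, and in particular whenever $N\ge5$.

Within a phase, the stages with label $n$ are consecutive. On them, (8) holds with $\nu=\nu_n$, with $\alpha$ from (5), and with $s$ the first such stage.

*Proof.* See Appendix E.

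**Remark 2.** The last term of (10) dominates as $\varepsilon\to0$ and is proportional to $D$. Choosing $D=\mathrm{DNR}/\kappa$ makes it $\kappa$ times smaller than in [1].

## V. Numerical Constants

Set $D=\mathrm{DNR}$. Substituting the definitions in (9)–(10) and using $\kappa+1\le2\kappa$ gives the following terms. Their coefficients are those of [1], and the last column is rounded as there.

| Phase, label | Term | Coefficient | $\Phi=\sqrt2$ |
|---|---|---|---|
| Local, 0 | $\kappa\ln^+\frac{\Phi\bar E_0}{\max\{e_{\mathrm g},e_{\mathrm{loc}}\}}$ | $\log_\Phi(3\Phi)$ | 4.2 |
| Local, 2 | $\big(\frac{\sigma_{\mathrm g}}{\mu E^{\mathrm{loc}}}\big)^2$ | $\frac{9\Phi^4\ln(3\Phi)}{(\Phi^2-1)(3\Phi+1)^2}$ | 1.9 |
| Full, 1, using $R$ | $L^2D/\sigma_{\mathrm g}^2$ | $\frac{(4\Phi+1)^2\ln(4\Phi)}{4\Phi(\Phi-1)}$ | 32.8 |
| Full, 1, using $\sqrt[3]{RG}$ | $\sqrt[3]{\kappa^2D/\sigma_{\mathrm c}^2}$ | $\frac{\ln(4\Phi)}{\Phi-1}\sqrt[3]{\Phi(4\Phi+1)^2}$ | 16.6 |
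| Full, 2 | $\sigma_{\mathrm g}^2G/(\mu^2D)$ | $\frac{16\Phi^4\ln(4\Phi)}{(\Phi^2-1)(4\Phi+1)^2}$ | 2.5 |
| Full, 4 | $\kappa^2\sigma_{\mathrm c}^2D/\varepsilon^4$ | $\frac{16\Phi^6(4\Phi+1)^2\ln(4\Phi)}{\Phi^4-1}$ | 3276 |

At $\Phi=\sqrt2$, the two stage counts give the terms $2.9\ln(0.27\bar E_0/E^{\mathrm{loc}})$ and $5.8+2.9\ln(E^{\mathrm{loc}}/\varepsilon)$.

The two Local-SGD settings of [1] are the two values of the indicator in (9). Its four Full-DGD settings are instances of (10):

| Setting in [1] | Reading of (10) |
|---|---|
| $G\le R\le1/G$ | $\chi_1=\chi_2=0$ |
| $R\ge\max\{\sqrt G,1/G\}$ | $\chi_2=0$, use $\sqrt[3]{RG}$ |
| $R\le\min\{G,1\}$ | $\chi_1=0$ |
| $1\le R\le\sqrt G$ | use $R$ |

For $\Phi=\sqrt2$, the polynomial rates (8) are at most

$$\frac{14.1\,\sigma_{\mathrm g}}{\mu\sqrt\tau}\ \ \text{(Local)},\qquad\frac{205\,\kappa\sqrt D}\tau,\quad\frac{19.4\,\sigma_{\mathrm g}}{\mu\sqrt\tau},\quad11.8\sqrt[4]{\frac{\kappa^2\sigma_{\mathrm c}^2D}\tau}\ \ \text{(Full)}.$$

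The corresponding constants in [1] are $16.3$, $260$, $24.6$ and $15$. Appendix F recovers the constant printed for the exponential rate and deals with $S_0$ when $\lambda_2<-1/4$.

## VI. Concluding Remarks

The bias constraint fixes the penalty weight $\gamma/\eta$, and the other constraints then make the stage length a maximum of monomials. Each monomial's total charge is controlled by the last level at which it can attain that maximum. These two observations give the budget decomposition of [1] for all parameter values at once.

## Appendix A: Proof of Lemma 1

The blocks of $\nabla f(\mathbf x^\star)$ sum to zero, so this vector is orthogonal to $\ker\mathbf M$. Hence $\nabla f(\mathbf x^\star)=\rho\mathbf M\mathbf u$ for some $\mathbf u$ with $\|\mathbf u\|\le\|\nabla f(\mathbf x^\star)\|/(\rho(1-\lambda_2))$.

Let $h(\mathbf e)=f(\mathbf x^\star+\mathbf e)-f(\mathbf x^\star)-\nabla f(\mathbf x^\star)^\top\mathbf e$. Since $\mathbf M\mathbf x^\star=\mathbf 0$, completing the square gives

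$$f_\rho(\mathbf x^\star+\mathbf e)=\text{const}+h(\mathbf e)+\tfrac\rho2(\mathbf e+\mathbf u)^\top\mathbf M(\mathbf e+\mathbf u).$$

The last term is nonnegative and vanishes at $\mathbf e=-\mathbf u$. The minimizer $\hat{\mathbf e}=\hat{\mathbf x}_\rho-\mathbf x^\star$ therefore satisfies

$$\tfrac\mu2\|\hat{\mathbf e}\|^2\le h(\hat{\mathbf e})\le h(-\mathbf u)\le\tfrac L2\|\mathbf u\|^2.$$

This proves the first inequality. The second is $D\ge\mathrm{DNR}/\kappa$. ∎

## Appendix B: Proof of Lemma 2

The function $f_\rho$ is $\mu$-strongly convex and $L'$-smooth with $L'=L+\rho(1-\lambda_N)$. The hypothesis says that $\eta\le2/(\mu+L')$. For $\mathbf e=\mathbf x-\hat{\mathbf x}_\rho$ and $\mathbf g=\nabla f_\rho(\mathbf x)$, the standard inequality [11, Th. 2.1.12] states that $(\mu+L')\,\mathbf g^\top\mathbf e\ge\mu L'\|\mathbf e\|^2+\|\mathbf g\|^2$. Together with $\|\mathbf g\|\ge\mu\|\mathbf e\|$, it gives

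$$\|\mathbf e-\eta\mathbf g\|^2\le\Big(1-\frac{2\eta\mu L'}{\mu+L'}\Big)\|\mathbf e\|^2-\eta\Big(\frac2{\mu+L'}-\eta\Big)\|\mathbf g\|^2\le q^2\|\mathbf e\|^2.$$

The noise in (2) is conditionally centered, with second moment at most $(\sigma_{\mathrm g}+\rho\sigma_{\mathrm c})^2$. Also, $1-q^2=\eta\mu(2-\eta\mu)\ge2\eta L/(\kappa+1)$. Thus $Z_t=(\mathbb E\|\mathbf x_t-\hat{\mathbf x}_\rho\|^2)^{1/2}$ obeys

$$Z_{t+1}^2\le q^2Z_t^2+(1-q^2)v^2.$$

Iterate this bound and use $|E_t-Z_t|\le\beta_\rho$. ∎

## Appendix C: Proof of Lemma 3

For Local SGD, the bias constraint is $\bar E_s\ge e_{\mathrm{loc}}$, and (6) lists the two upper bounds on $\eta$.

For Full DGD, put $z=2\rho/(L+\mu)$. The bias constraint is $z\ge y$. The caps on $\eta$ and $\gamma$ and the two noise constraints read, in that order,

$$\frac1{\eta(L+\mu)}\ge\max\Big\{1,\ z,\ \frac{y^2}R,\ \frac{y^2z^2}{RG}\Big\}.$$

The right side is nondecreasing in $z$, so $z=y$ is optimal.

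Finally, $e_{\mathrm g}^2/\bar E_s^2=\frac98y^2/R$, so Local SGD has the larger stepsize in (6). It also has the smaller $m$, and $b_{\mathrm g}\le b_{\mathrm{dgd}}$. ∎

## Appendix D: Proof of Theorem 1

For every $x>0$,

$$\sum_{r\ge s:\ \bar E_r\ge x}\nu\bar E_r^{-n}\le C(x).\tag{11}$$

For $n=0$, this counts the levels. For $n>0$, the terms read backward are at most $\nu x^{-n},\ \nu x^{-n}\Phi^{-n},\dots$

By definition, $\bar E_{s+S}\le\varepsilon_{\mathrm{th}}<\bar E_{s+S-1}$. Part (i) is (11) at $x=\varepsilon_{\mathrm{th}}$, with $\lceil u\rceil\le1+u$.

In (ii), every term of (11) is at least $1/2$, so we may use $\lceil u\rceil\le2u$. If $t$ lies in stage $r$, then (11) at $x=\bar E_r$ gives $\tau\le2C(\bar E_r)$. Solving for $\bar E_r$ and multiplying by $\alpha$ gives (8). ∎

## Appendix E: Proof of Theorem 2

Every stage meets its target by Sec. III-B. Comparing the monomial that labels a stage with the others in (6), and using the range of levels in each phase, gives:

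| Phase, label | Necessary condition |
|---|---|
| Local, 0 | $\bar E_s\ge\max\{e_{\mathrm g},e_{\mathrm{loc}}\}$ |
| Local, 2 | $e_{\mathrm{loc}}<\bar E_s<e_{\mathrm g}$ |
| Full, 0 | $a\le\bar E_s\le e_{\mathrm{loc}}$ |
| Full, 1 | $1<y\le\min\{R,\sqrt[3]{RG}\}$ |
| Full, 2 | $\max\{R,R^2\}<y^2\le G$ |
| Full, 4 | $y<a/\varepsilon$ |

A stage with label $n$ has at most $1+\nu_n\bar E_s^{-n}$ iterations. Apply (11) to each row, with $x$ the lower end of its range of levels, and add. Empty ranges contribute nothing, which accounts for the indicators. This proves (9) and (10). The bounds on $S_{\mathrm g}$, $S_{\mathrm{dgd}}$ and $S_0$ are (11) with $n=0$.

As the level falls, each monomial grows relative to those of lower exponent, so labels never decrease within a phase. At a stage with label $n$, we have $\nu_n\bar E_s^{-n}=\ln(m\Phi)/(\eta_s\mu)>1$. Theorem 1(ii) therefore applies, with (5).

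For the claim that $S_0$ vanishes, strong convexity gives $\|\nabla f(\mathbf x^\star)\|\ge\mu E^{\mathrm{loc}}$. So, for $D=\mathrm{DNR}$,

$$a\ge(4\Phi+1)\frac{2\kappa}{\kappa+1}\frac{E^{\mathrm{loc}}}{1-\lambda_2}.\tag{12}$$

If $\lambda_2\ge-1/4$, then $a\ge\frac45(4\Phi+1)E^{\mathrm{loc}}>e_{\mathrm{loc}}$, and $S_0=0$. This covers $N\ge5$ because $0\le\operatorname{tr}\mathbf W\le1+(N-1)\lambda_2$. ∎

## Appendix F: Effect of the Two Corrections

Throughout this appendix, $D=\mathrm{DNR}$.

**1) The printed exponential rate holds.** For $\Phi=\sqrt2$ and Local-SGD label $0$, the bound stated in [1] is $E_t\le1.6\bar E_0e^{-\theta w}$. Here $w=(t+1)/\kappa$ and $\theta=\ln\Phi/(2\ln(3\Phi))\approx0.12$.

For $w\le1$, this follows from (5), since $\alpha<1.39$. For $w>1$, we have $t\ge1$ and $q=(\kappa-1)/(\kappa+1)$, so $q^t\le e^{-2t/\kappa}\le e^{-w}$. If $t$ lies in stage $r$, Appendix D gives $\bar E_r\le\sqrt2\,\bar E_0e^{-\theta w}$. The stepsize has been constant since time $0$, so (3) with $k=0$ yields

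$$E_t\le1.2\,q^t\bar E_0+0.43\,\bar E_r\le1.2\,\bar E_0e^{-\theta w}.$$

**2) The term $S_0$ cannot be deleted for general $\Phi$.** The proof of [1, Lemma 4] uses (12) with $4\kappa$ in place of $2\kappa$, and concludes that $S_0=0$ always.

Take $N=2$, $f_{1,2}(x)=(x\mp1)^2/2$ and $\mathbf W=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, so that $\sqrt D=E^{\mathrm{loc}}/2$. Choose $\Phi=1.05$, $\bar E_0=e_{\mathrm{loc}}$, $\varepsilon=a$, and noise levels with $R=2$ and $G=1/2$. The schedule has ten stages of label $0$, each of three iterations. It thus takes $30$ iterations, whereas (10) without $S_0$ is below $27$.

**3) At $\Phi=\sqrt2$, the printed budgets are attainable for every $\mathbf W$.** The standing hypothesis of [1] on $\varepsilon$ includes $a^4/(RG\varepsilon^4)\ge1$. By (12), $a\ge6.65\,\kappa E^{\mathrm{loc}}/(\kappa+1)$.

If $\kappa\ge8/5$, then $a>e_{\mathrm{loc}}/\Phi$, so $S_0\le1$. The last bracketed term of (10) is at least $4/3$, and Sec. V enlarges it by the factor $(2\kappa/(\kappa+1))^3>7/4$. The surplus absorbs $S_0$.

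If $\kappa<8/5$, replace each Full-DGD stage of label $0$ by one Local-SGD iteration with $\eta=2/(L+\mu)$. At such a stage $y\le1$ and $y^2\le R$, so $\beta_0\le0.301\bar E_s$ and $v\le\bar E_s/4$. Since $q<3/13$, (3) gives an error below $0.7\bar E_s<\bar E_s/\Phi$. This iteration is already paid for by the term $S_{\mathrm{dgd}}$.
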